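# On Network Depth and the Equivalence of Average and Discounted Reward Temporal-Difference Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** With linear approximations, discounted temporal-difference (TD) learning turns into average reward TD as the discount factor approaches 1, provided that the constant basis function is suitably scaled. A neural network scales its own basis functions, and we ask whether the equivalence survives. For ReLU networks, in the limit of small step sizes, it always does with two layers. With three or more, the weights of average reward TD can become infinite in finite time. For reversible chains and overparameterized networks, we determine when this happens, up to a constant factor in the scaling. In particular, it happens with probability tending to 1 for the standard algorithm on a wide random network. In the same setting, discounted TD converges to the exact value function at a width independent of the discount factor, even though its weights may have to travel arbitrarily far.

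**Keywords:** average reward, function approximation, neural networks, temporal-difference learning

## 1. Introduction

Long-run performance in a Markov chain can be evaluated by discounted TD (Sutton, 1988), with a discount factor $\alpha$ close to 1, or by average reward TD (Tsitsiklis & Van Roy, 1999). Tsitsiklis and Van Roy (2002) argued that for linear architectures the choice hardly matters. The limits agree, and so do the transients if the constant basis function is given a large enough scale. Reward centering (Naik et al., 2024) puts a closely related idea into practice, and the linear theory continues to be refined (Sakha, Kamalapurkar, & Meyn, 2026; Tian et al., 2026).

In a neural network, the part of the basis functions is played by the derivatives of the output with respect to the weights. This changes the comparison in two ways.

(a) The scale of the basis functions is no longer under the user's control, since it grows with the weights.

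(b) Until the average reward has been learned, the temporal differences have a nonzero mean. This pushes a constant offset into the network, and so makes the weights grow.

What scale does a network choose for itself? Are the two algorithms still equivalent? We show that the answers depend on the number $L$ of layers.

First, for arbitrary chains, the transients always agree when $L=2$. When $L\ge3$, average reward TD can explode in finite time, whereas discounted TD cannot.

Second, explosion is typical. Consider a reversible chain, linearly independent inputs, and a random network of large width $N$ with $L\ge3$. Let $\eta$ be the relative step size of the average reward estimate. There is a transition at $\eta$ of order $\sqrt N$. Above it, both algorithms converge and their transients agree. Below it, and in particular for the standard choice $\eta=1$, average reward TD explodes.

Third, in the same setting, discounted TD converges to the exact value function for every $\alpha$ and every scaling, and the required width does not depend on $\alpha$.

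The finite-width convergence results for neural TD that we know of keep the weights near their initial values. They do so by projection (Cai et al., 2019; Xu & Gu, 2020; Tian, Paschalidis, & Olshevsky, 2023) or by a large output gain (Agazzi & Lu, 2022). In the parameterization used here, representing values of order $1/(1-\alpha)$ in that way requires $N$ of order at least $(1-\alpha)^{-2}$. Our analysis follows the weights over unbounded distances instead.

Our negative result occurs where nonlinear TD is considered safest. For reversible chains TD is a gradient method (Ollivier, 2018), and for homogeneous networks discounted TD is attracted to a bounded set of functions (Brandfonbrener & Bruna, 2020). Familiar divergence examples rely on an irreversible chain with a specially designed architecture (Tsitsiklis & Van Roy, 1997), or on off-policy sampling (e.g., Antrobius & Zhang, 2026). Lyle et al. (2024) observed empirically that large offsets in the targets can damage a network.

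Our main argument builds on the concavity method of Levine (1973) and the monotone normalized margin of Lyu and Li (2020). It is known that gradient ascent on a homogeneous function of degree above two can explode (see Kumar & Haupt, 2024). Here the ascent is opposed by a term of twice the degree, and its driving force decays with time. We overcome both difficulties with a potential function that works uniformly in $\alpha$.

We treat only TD(0) under a fixed policy. Section 2 defines the algorithms, and Section 3 identifies the critical depth. Section 4 determines the scale that a network chooses. Sections 5 and 6 deduce the asymptotic and transient behaviors, and Section 7 concludes.

## 2. Temporal-difference learning with networks

Let $x_0,x_1,\ldots$ be an irreducible aperiodic Markov chain on $\{1,\ldots,n\}$, with transition matrix $P$, invariant distribution $\pi$, and reward vector $g$. We write
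$$\langle J,\bar J\rangle_\pi=\sum_x\pi(x)J(x)\bar J(x),\qquad e=(1,\ldots,1)',\qquad \Gamma=I-e\pi',\qquad \mu^*=\pi'g,\qquad \varepsilon=1-\alpha .$$
The norm of this inner product is $\|\cdot\|_\pi$. Euclidean and Frobenius norms are denoted by $|\cdot|$, and the spectral norm by $\|\cdot\|$.

For $\alpha\in(0,1]$, let $H_\alpha=\sum_{k\ge0}\alpha^kP^k(g-\mu^*e)$. For $\alpha<1$, this equals $\Gamma J^{(\alpha)}$, where $J^{(\alpha)}$ is the discounted value function. For $\alpha=1$, it is the differential value function $J^*$. The series converges geometrically, uniformly in $\alpha$, so $H_\alpha$ is bounded and continuous in $\alpha$.

### 2.1. The two algorithms

Given basis functions $\phi(x)=(\phi_1(x),\ldots,\phi_K(x))'$, a network with $L\ge2$ layers, weights $\theta=(W_1,\ldots,W_L)$, and fixed gain $G>0$ computes
$$u_0(x)=\phi(x),\qquad u_\ell(x)=\big(W_\ell u_{\ell-1}(x)\big)^+\quad(1\le \ell<L),\qquad f(x,\theta)=G\,W_Lu_{L-1}(x).$$

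Discounted TD uses the approximation $\tilde J=f+Cre$, where $C$ is the scale of the constant function and $r$ is its weight. In terms of $\mu=\varepsilon Cr$ and $\eta=\varepsilon C^2$, its updates with step size $\gamma$ are
$$d_k=g(x_k)-\mu_k+\alpha f(x_{k+1},\theta_k)-f(x_k,\theta_k),$$
$$\theta_{k+1}=\theta_k+\gamma d_k\nabla f(x_k,\theta_k),\qquad \mu_{k+1}=\mu_k+\gamma\eta d_k .$$
Holding $\eta$ fixed as $\alpha\uparrow1$ is the scaling of Tsitsiklis and Van Roy (2002). (Their formula is written for $C$. Because $C$ multiplies both the basis function and the update, it should be applied to $C^2$.)

Average reward TD sets $\alpha=1$ and uses $\mu_{k+1}=\mu_k+\gamma\eta(g(x_k)-\mu_k)$. The standard version has $\eta=1$. Differential TD (Wan, Naik, & Sutton, 2021) retains $d_k$ in this update. It has the same mean dynamics, so our results on those dynamics apply to it too.

In both algorithms, the estimate of the average reward is $\hat\mu=\mu+\varepsilon\langle e,f\rangle_\pi$, and the estimate of the differential value function is $\Gamma f$. We take $\mu_0=0$, since any other initial value can be subtracted from $g$. Negating $g$ and $W_L$ is a symmetry, so results for $\mu^*>0$ carry over to $\mu^*<0$.

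### 2.2. Mean dynamics

Let $D_x(\theta)$ be the convex hull of the gradients of $f(x,\theta)$ that backpropagation produces when each unit with zero input is assigned slope 0 or 1. This set is compact, convex, and upper semicontinuous in $\theta$. The block of any $\xi_x\in D_x(\theta)$ that corresponds to $W_\ell$ has the form $\beta_\ell(x)u_{\ell-1}(x)'$, where
$$\beta_L(x)=G,\qquad |\beta_\ell(x)|\le G\prod_{j>\ell}\|W_j\|,\qquad \beta_\ell(x)'W_\ell u_{\ell-1}(x)=f(x). \tag{1}$$

For all $\alpha\in(0,1]$, the mean dynamics are
$$\dot\theta=\sum_x\pi(x)\delta(x)\xi_x,\qquad \dot\mu=\eta\langle e,\delta\rangle_\pi,\qquad \delta=g-\mu e-(I-\alpha P)f. \tag{2}$$
A *solution* is a maximally extended, locally absolutely continuous path from $(\theta_0,0)$ that satisfies (2) at almost every time, for some $\xi_x\in D_x(\theta)$. Solutions exist, and one whose lifetime is finite is unbounded (Filippov, 1988). In that case we say that it *explodes*. Our results hold for every solution, so uniqueness is not needed.

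An absolutely continuous function has zero derivative almost everywhere on its zero set. Applying this fact layer by layer gives $\dot f(x)=\xi_x'\dot\theta$ almost everywhere, for every $\xi_x\in D_x(\theta)$ (cf. Bolte & Pauwels, 2021). Together with (1), this yields
$$|\dot\theta|^2=\langle\delta,\dot f\rangle_\pi,\qquad \operatorname{tr}(W_\ell'\dot W_\ell)=\langle\delta,f\rangle_\pi\quad\text{for each }\ell. \tag{3}$$

The connection with the sampled algorithms is a standard one (cf. Benaïm, Hofbauer, & Sorin, 2005).

**Lemma 1.** *Fix the network, $\alpha$, $\eta$, a time $T$, a tolerance $\zeta>0$, and a ball. With probability tending to 1 as $\gamma\downarrow0$, there is a solution of (2) that is within $\zeta$ of $(\theta_k,\mu_k)$ at time $\gamma k$, for all $k\le T/\gamma$ before the iterates leave the ball.*

**Proof:** Stop the iterates when they leave the ball. Replacing $d_k$ by its conditional mean $\delta(x_k)$ changes the accumulated updates by a martingale of variance $O(\gamma)$, which tends to zero uniformly, in probability. By the ergodic theorem, $\gamma\,\#\{k\le t/\gamma:x_k=x\}-\pi(x)t$ does the same on $[0,T]$.

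Take any sequence of sample paths along which these errors vanish. The interpolated iterates are uniformly Lipschitz, so a subsequence converges uniformly. By convexity and upper semicontinuity of $D_x$, the difference quotients of the limit at time $t$ approach the set of velocities allowed by (2). The limit therefore solves (2) until it is stopped, and the claim follows. □

In particular, if all solutions explode before time $T$, then $\max_{k\le T/\gamma}(|\theta_k|+|\mu_k|)\to\infty$ in probability as $\gamma\downarrow0$. Explosion cannot be cured by reducing the step size.

## 3. The critical depth

Our first result needs neither reversibility nor overparameterization. Part (a) is the argument of Brandfonbrener and Bruna (2020), and is included for comparison.

**Proposition 1.** *Fix the architecture and $\eta\ge0$.*

*(a) If $\alpha<1$, no solution explodes.*

*(b) If $L=2$, no solution with $\alpha=1$ explodes. For every $\theta_0$ and $T$, the uniform distance on $[0,T]$ from any discounted solution to the set of average reward solutions tends to 0 as $\alpha\uparrow1$.*

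*(c) Suppose that $L\ge3$, that $\mu^*>0$, and that the basis functions are linearly independent with $\phi_K=e$. Then average reward TD explodes for a nonempty open set of initial weights.*

**Proof:** (a) By (3),
$$\frac{d}{dt}\Big(\frac{|\theta|^2}{2L}+\frac{\mu^2}{2\varepsilon\eta}\Big)=\langle\delta,\tilde J\rangle_\pi\le\|g\|_\pi\|\tilde J\|_\pi-\varepsilon\|\tilde J\|_\pi^2\le\frac{\|g\|_\pi^2}{4\varepsilon}.$$
If $\eta=0$, then $\mu\equiv0$ and the term involving $\mu$ is omitted.

(b) For $\alpha=1$ we have $\mu=\mu^*(1-\exp(-\eta t))$, and hence
$$\frac14\frac{d}{dt}|\theta|^2=\mu^*\exp(-\eta t)\langle e,f\rangle_\pi+\langle g,\Gamma f\rangle_\pi-\langle f,(I-P)f\rangle_\pi .$$
The quadratic form equals $\frac12\sum_{x,y}\pi(x)P_{xy}(f(x)-f(y))^2$ and vanishes only on constants. The sum of the last two terms is therefore bounded above. The first term is $O(|\theta|^2)$ because $L=2$. By Gronwall's inequality, all average reward solutions remain in one ball during $[0,T]$.

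Now take discounted solutions with $\alpha_j\uparrow1$, stopped when they leave a larger ball. As in Lemma 1, a subsequence converges uniformly to a stopped solution with $\alpha=1$. This limit stays in the smaller ball, so no stopping occurs far enough along the subsequence. The assertion follows.

(c) Select one unit in each hidden layer. Give all other first-layer units negative inputs at every state, and give all other later units a negative weight from the preceding selected unit. As long as the selected units are active, the others remain inactive and their weights do not change.

Let $(w,z)$ be the incoming weights of the first selected unit, with $z$ multiplying $e$. Let $a_2,\ldots,a_L$ be the subsequent weights along the selected path, and put $p=Ga_2\cdots a_L$. Then $f=v+pze$, where $v=p\sum_{j<K}w_j\phi_j$, and
$$\dot z=p\mu^*\exp(-\eta t),\qquad \frac12\frac{d}{dt}|w|^2=\langle g-\mu e,v\rangle_\pi-\langle v,(I-P)v\rangle_\pi\le c .$$
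The constant $c$ does not depend on the initial weights, since the quadratic form is positive definite on the span of $\phi_1,\ldots,\phi_{K-1}$. By (3), each $a_\ell^2-|w|^2-z^2$ is conserved (cf. Du, Hu, & Lee, 2018).

Start with $|w|<1$, $z>Z$, and $a_\ell>(|w|^2+z^2)^{1/2}$. For $t\le1$, we then have $|w|^2\le1+2c$ and $a_\ell\ge z\ge Z$. If $Z$ is large, the selected units remain active, and the inequality $\dot z\ge G\mu^*\exp(-\eta)z^{L-1}$ forces explosion before time 1. □

The initial weights in part (c) are special. The rest of the paper deals with typical ones, for which activation patterns may change freely.

## 4. The scale chosen by the network

**Assumption 1.** For some $R\ge1$ and $\sigma>0$, the following hold.

(a) The chain is reversible and $\mu^*>0$.

(b) At time 0, all of $|\phi(x)|$, $\|W_\ell\|$, and $|f(x)|$ are at most $R$.

(c) At time 0, $|\sum_xv(x)u_{L-1}(x)|\ge\sigma|v|$ for all $v\in\Re^n$.

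(d) $|\sum_xv(x)\phi(x)|\ge\sigma|v|$ for all $v\in\Re^n$.

The main example is the *Gaussian network*, which has hidden layers of width $N$, independent $\mathcal N(0,2/N)$ weights, and $G=\sqrt N$. Its spectral norms are at most 3 with probability tending to 1. Given the hidden layers, $f(x)$ is distributed as $\mathcal N(0,2|u_{L-1}(x)|^2)$.

By the law of large numbers, the Gram matrix of the vectors $u_\ell(x)$ converges to $\Sigma_\ell=2E[Z^+(Z^+)']$, where $Z\sim\mathcal N(0,\Sigma_{\ell-1})$. If no two inputs $\phi(x)$ are collinear, then $\Sigma_1$ is positive definite, because the functions $w\mapsto(w'\phi(x))^+$ have their kinks on distinct hyperplanes. The later $\Sigma_\ell$ are then positive definite, because $Z$ has full support. Thus, for any confidence level, (b) and (c) hold for all large $N$, with $R$ and $\sigma$ independent of $N$.

Condition (d) holds for lookup table inputs. By the preceding argument, it also holds when the raw inputs first pass through one wide random layer that is not trained. Proposition 5 will describe what remains true without (d).

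From now on, *constants* depend only on $P$, $g$, $L$, $R$, and $\sigma$. They do not depend on $\alpha$, $\eta$, $G$, or the widths. The letter $c$ denotes a positive constant that may change between occurrences. We write $X\lesssim Y$ for $X\le cY$, and $X\asymp Y$ if also $Y\lesssim X$. We say that $G$ is *large* if it exceeds a suitable constant.

The errors in the two estimates are
$$m=\mu^*-\hat\mu,\qquad h=\Gamma f-H_\alpha .$$
Let $A=I-\alpha P$ and $U=\frac12\langle h,Ah\rangle_\pi$. By reversibility, $A$ is self-adjoint. On the orthogonal complement of $e$, its eigenvalues lie between $\max\{\varepsilon,\omega\}$ and 2, for a constant $\omega\in(0,1]$. Therefore,
$$\delta=me-Ah,\qquad \|\delta\|_\pi^2=m^2+\|Ah\|_\pi^2,\qquad 2\max\{\varepsilon,\omega\}U\le\|Ah\|_\pi^2\le4U. \tag{4}$$
In particular, $\|\delta\|_\pi\asymp|m|+\|h\|_\pi$, so that $\delta$ measures both errors uniformly in $\alpha$.

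Finally, define
$$\rho(t)=\int_0^t|\dot\theta|,\qquad s=G(1+\rho)^{L-1}.$$
It is easy to see that $s$ bounds the scale of the network's basis functions from above. Our central result is that it also bounds that scale from below, in every direction, however far the weights travel.

**Proposition 2.** *Let Assumption 1 hold, with $G$ large. For every $\alpha\in(0,1]$ and $\eta\ge0$, every solution satisfies, throughout its lifetime,*
$$\Big|\sum_x\pi(x)v(x)\xi_x\Big|\asymp s\|v\|_\pi\qquad\text{for all }v\in\Re^n,\ \xi_x\in D_x(\theta), \tag{5}$$
$$\|\delta(t)\|_\pi\le c\exp\Big(-\frac1c\int_0^t\min\{\eta+\varepsilon s^2,\,s^2\}\Big). \tag{6}$$
*Furthermore, there are constants $\rho_0$ and $c_1$ with the following properties. If $\eta\ge c_1G$, then $\rho<\rho_0$ at all times. Whenever $\rho\ge\rho_0$,*
$$f(x)\asymp G(1+\rho)^L\quad\text{for all }x,\qquad \varepsilon G(1+\rho)^L\lesssim1. \tag{7}$$

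**Proof:** Write $\Xi v=\sum_x\pi(x)v(x)\xi_x$, so that $\dot\theta=\Xi\delta$. Let $b=\langle e,f\rangle_\pi$ and $q=R\sqrt{nL}+\rho$. Note that $q\ge1$, $q\asymp1+\rho$, and $\dot q=|\dot\theta|$. Since $\|W_\ell\|\le q$, Eq. (1) gives
$$|f(x)|\lesssim G(1+\rho)^L,\qquad |\xi_x|\lesssim s. \tag{8}$$
This proves the upper bound in (5).

*Step 1: Three lower bounds.* The first uses the last layer, as in Nguyen (2021). For $\rho\le1$, induction on $\ell$ shows that $u_\ell(x)$ has moved by at most $c\rho$. Hence there is a constant $\rho_0\in(0,1]$ such that Assumption 1(c) remains valid, with $\sigma/2$, while $\rho\le\rho_0$. The last block of $\Xi v$ then gives
$$|\Xi v|\gtrsim G\|v\|_\pi\qquad\text{if }\rho\le\rho_0. \tag{9}$$

The second uses the first layer. Applying Assumption 1(d) to each row of the first block gives $|\Xi v|^2\ge\sigma^2\sum_x\pi(x)^2v(x)^2|\beta_1(x)|^2$. By (1), $|f(x)|\le qR|\beta_1(x)|$. Thus,
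$$q|\Xi v|\gtrsim\min_x|f(x)|\,\|v\|_\pi. \tag{10}$$

The third uses all layers, and its exact coefficient will matter. Each $\dot W_\ell$ has rank at most $n$, so $|\operatorname{tr}(W_\ell(0)'\dot W_\ell)|\le R\sqrt n\,|\dot W_\ell|$. Also, $|\theta-\theta(0)|\le\rho$. It follows that $|\theta'\dot\theta|\le q|\dot\theta|$, and (3) gives
$$q|\dot\theta|\ge L|\langle\delta,f\rangle_\pi|=L\,\big|mb-\langle Ah,\Gamma f\rangle_\pi\big|. \tag{11}$$

*Step 2: Eq. (5) implies Eq. (6).* Define $M=(m^2+2\varepsilon U)^{1/2}$. By (4), $M\le\|\delta\|_\pi$. From (2), (3), and the self-adjointness of $A$, we obtain
$$|\dot\theta|^2=m\dot b-\dot U,\qquad \dot m=-\eta m-\varepsilon\dot b,\qquad \frac12\frac{d}{dt}M^2=-\eta m^2-\varepsilon|\dot\theta|^2. \tag{12}$$
In particular, $M\le M(0)\lesssim1$. We also have $U(0)\lesssim1$.

Suppose that $|\dot\theta|\ge\kappa s\|\delta\|_\pi$ on an initial interval, for a constant $\kappa\in(0,1]$. Put
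$$\nu=\omega\kappa^2\min\{\eta+\varepsilon s^2,s^2\},\qquad V(t)=\int_0^t\nu .$$
Equations (4) and (12) give $M\le M(0)\exp(-V)$. Since $|\dot b|\lesssim s|\dot\theta|$, they also give
$$\dot U\le cs^2M^2-\tfrac12|\dot\theta|^2\le s^2(cM^2-\omega\kappa^2U).$$
Consequently, $Y=U\exp(V/2)$ satisfies $\dot Y\le s^2(c-\frac12\omega\kappa^2Y)$, and so $Y\lesssim1$. We conclude that $\|\delta\|_\pi^2\le M^2+4U\lesssim\exp(-V/2)$, which is (6) on that interval.

*Step 3: Large $\eta$.* While $\rho\le\rho_0$, we have $s\asymp G$, and (9) allows us to apply Step 2. Thus,
$$\rho(t)\lesssim G\int_0^t\|\delta\|_\pi\lesssim\frac{G}{\min\{\eta,G^2\}}.$$
For a suitable constant $c_1$, the value $\rho_0$ is therefore never reached when $\eta\ge c_1G$ and $G$ is large. This settles that case. From now on, $\eta<c_1G$.

*Step 4: A potential function.* If $\alpha=1$, then $M=m=\mu^*\exp(-\eta t)>0$. If $\alpha<1$ and $M$ reaches 0, then $\delta=0$ from that time on and the solution is constant. It thus suffices to work where $M>0$. Define
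$$B=b-\frac{M-m}{\varepsilon}\quad(\alpha<1),\qquad B=b-\frac Um\quad(\alpha=1).$$
In both cases,
$$B\le b,\qquad 2U=(M+m)(b-B),\qquad \varepsilon B=\mu^*-\mu-M, \tag{13}$$
and we claim that
$$M\dot B\ge|\dot\theta|^2-\eta U. \tag{14}$$
For $\alpha=1$, Eq. (12) gives equality. For $\alpha<1$, differentiating the last identity in (13) gives
$$\varepsilon M\dot B=\varepsilon|\dot\theta|^2-\eta m(M-m),$$
and the claim follows from $m(M-m)\le\frac12(M^2-m^2)=\varepsilon U$.

We also have $B(0)\ge-c$. Indeed, if $\varepsilon\le\mu^*/(2R)$, then $m(0)\ge\mu^*/2$, and the middle identity in (13) bounds $b-B$ at time 0. Otherwise, $b-B\le2M/\varepsilon\lesssim1$.

While $\rho\le\rho_0$, Eqs. (4) and (9) give $\eta U\le(c/G)|\dot\theta|^2\le\frac12|\dot\theta|^2$. By (14),
$$\dot B\ge\frac{|\dot\theta|^2}{2\|\delta\|_\pi}\gtrsim G\dot\rho .$$
If $\rho$ never reaches $\rho_0$, Eq. (9) and Step 2 complete the proof. Otherwise, let $t_0$ be the first time that it does. For $G$ large, we have
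$$B(t_0)\ge2c_2G\,q(t_0) \tag{15}$$
for some constant $c_2>0$.

*Step 5: Growth of the potential.* Consider the maximal interval starting at $t_0$ on which $B>c_2Gq$. On this interval, (13) gives $U\le Mb\lesssim b$, and hence $|f(x)-b|\lesssim1+\sqrt b$. Since $b\ge B>c_2G$ and $G$ is large, it follows that $f(x)\ge b/2\ge B/2$ for every $x$. By (10), there is a constant $c_3>0$ such that
$$q|\Xi v|\ge c_3B\|v\|_\pi. \tag{16}$$
Taking $v=\delta$ and using (4), we find
$$\eta U\le c\,\frac{Gq^2}{B^2}|\dot\theta|^2\le c\,\frac qB\,|\dot\theta|^2\le\frac12|\dot\theta|^2. \tag{17}$$
Thus $2\eta U\le|\dot\theta|^2$ has held since time 0, and (12) yields $\dot M\le-\eta M$. Therefore $|\mu|\le\eta\int M\le M(0)$, and (13) gives
$$\varepsilon B\lesssim1. \tag{18}$$

We next show that
$$q|\dot\theta|\ge LM(B-c). \tag{19}$$
If $\|\delta\|_\pi\ge LM/c_3$, this follows from (16). In the opposite case, (4) gives $\|Ah\|_\pi\lesssim M$, $U\lesssim M^2$, and $\|\Gamma f\|_\pi\lesssim1$. Moreover,
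$$M-|m|=\frac{2\varepsilon U}{M+|m|}\lesssim\varepsilon M .$$
By (11) and (18),
$$q|\dot\theta|\ge L(|m|B-cM)\ge LM(B-c\varepsilon B-c)\ge LM(B-c),$$
which proves (19).

Combining (14), (17), and (19), we obtain, for a constant $c_4$,
$$\dot B\ge\Big(1-\frac{cq}{B}\Big)L(B-c)\frac{\dot q}{q}\ge\big(LB-(L-1)c_4q\big)\frac{\dot q}{q}.$$
This says precisely that $(B-c_4q)/q^L$ is nondecreasing. For $G$ large, (15) then gives
$$B\ge\tfrac32c_2G\,q\,\big(q/q(t_0)\big)^{L-1}.$$
Hence the inequality $B>c_2Gq$ never fails during the remaining lifetime, and $B\gtrsim G(1+\rho)^L$. The lower bound in (5) follows from (16), and (6) follows from Step 2. Finally, (7) follows from $f(x)\ge B/2$, (8), and (18). □

## 5. Asymptotic behavior

By (5), $\dot\rho\asymp s\|\delta\|_\pi$. Integration relates the accumulated error to the distance traveled:
$$G\int_0^t\|\delta\|_\pi\asymp\int_0^{\rho(t)}\frac{dy}{(1+y)^{L-1}}. \tag{20}$$
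The right-hand side is bounded exactly when $L\ge3$. For such networks, there is a constant $c_5$ with
$$\int_0^t\|\delta\|_\pi\le\frac{c_5}{G} \tag{21}$$
throughout the lifetime, for all $\alpha$ and $\eta$.

A deep network can thus absorb only a limited amount of error. Discounted TD stays within the limit, because the growing offset itself corrects $\hat\mu$. In average reward TD the offset has no effect on $\hat\mu$, and an error of $\mu^*/\eta$ accumulates whatever the network does. Accordingly, for $L\ge3$ we define
$$c_0=\frac{\mu^*}{2c_5},\qquad \tau=\frac{1}{c_0G}.$$

**Proposition 3.** *Let Assumption 1 hold, with $G$ large.*

*(a) For every $L\ge2$, $\alpha<1$, and $\eta\ge0$, the weights of discounted TD converge, and $\tilde J\to J^{(\alpha)}$ exponentially fast.*

*(b) Suppose that $L=2$ and $\eta>0$, or that $\eta\ge c_1G$. Then the weights of average reward TD converge, and $(\mu,\Gamma f)\to(\mu^*,J^*)$ exponentially fast.*

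*(c) If $L\ge3$ and $\eta\le c_0G$, every solution of average reward TD explodes by time $\tau$. As it does, $s$ and all of the values $f(x)$ tend to infinity.*

**Proof:** (a) There is no explosion, by Proposition 1. By (7), $\rho$ is bounded, so $\theta$ converges. The integrand in (6) is at least $\varepsilon G^2$, and $\delta=A(J^{(\alpha)}-\tilde J)$.

(b) By (6), $\delta$ decays exponentially during the lifetime. If $L=2$, Eq. (20) then bounds $\log(1+\rho)$. If $\eta\ge c_1G$, then $\rho<\rho_0$. In either case $\rho$ is bounded, so the lifetime is infinite and $\theta$ converges.

(c) By (21), for every $\alpha$,
$$|\mu|\le\eta\int\|\delta\|_\pi\le c_0c_5=\mu^*/2. \tag{22}$$
For $\alpha=1$, this gives $\|\delta\|_\pi\ge m\ge\mu^*/2$. By (21) again, the lifetime is at most $2c_5/(\mu^*G)=\tau$. Since $\mu$ is bounded, $\rho$ must tend to infinity, and (7) applies. □

Consider Gaussian networks under Assumptions 1(a) and 1(d), and let $N\to\infty$. With probability tending to 1, the same initial network makes discounted TD converge for all discount factors. If $L\ge3$, it also makes standard average reward TD, with $\eta=1$, explode.

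By (6), $\Gamma f$ stays bounded during an explosion, but this does not make the explosion harmless. To first order, one sampled update changes $f(x_k)$ by $\gamma d_k|\xi_{x_k}|^2$, and $|\xi_{x_k}|^2\asymp s^2$. The effective step size $\gamma s^2$ is therefore unbounded along the solution.

## 6. Transient behavior

Equation (6) shows that a network of scale $s$ adds $\varepsilon s^2$ to the rate $\eta=\varepsilon C^2$ supplied by the constant function. We now determine how large this contribution becomes, and compare the two transients.

**Proposition 4.** *Let Assumption 1 hold, with $G$ large.*

*(a) If $\alpha<1$, $C=0$, and $\varepsilon G$ is below a suitable constant, then*
$$s(\infty)^2\asymp\frac{G^{2/L}}{\varepsilon^{2-2/L}},\qquad G\int_0^\infty\|\delta\|_\pi\asymp\begin{cases}\log\dfrac1{\varepsilon G},&L=2,\\[4pt] 1,&L\ge3.\end{cases}$$

*(b) Fix $\eta$ as in Proposition 3(b). As $\alpha\uparrow1$, the uniform distance on $[0,\infty)$ from the path $(\hat\mu,\Gamma f)$ of discounted TD to the set of such paths of average reward TD tends to 0.*

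*(c) If $L\ge3$ and $\eta\le c_0G$, discounted TD satisfies*
$$\|\delta(t)\|_\pi\le c\exp\Big(-\frac{G^{2/L}(t-2\tau)}{c\,\varepsilon^{1-2/L}}\Big),\qquad t\ge2\tau .$$

**Proof:** (a) Here $\langle e,f\rangle_\pi\to\mu^*/\varepsilon$, so (8) gives $(1+\rho(\infty))^L\gtrsim1/(\varepsilon G)$. For small $\varepsilon G$, this forces $\rho(\infty)>\rho_0$, and (7) gives the reverse inequality. Substitute into the definition of $s$ and into (20).

(b) The compactness argument in Proposition 1(b) needs only a common bound on the average reward solutions. The proof of Proposition 3(b) supplies one, so the claim holds on each interval $[0,T]$. By (6), the errors $m$ and $h$ tend to zero as $t\to\infty$, uniformly in $\alpha$. Since $H_\alpha\to J^*$, the claim extends to $[0,\infty)$.

(c) By (21), $\|\delta\|_\pi\le\mu^*/4$ at some time no later than $2\tau$. At that time, (22) gives
$$\varepsilon\langle e,f\rangle_\pi=\mu^*-\mu-m\ge\mu^*/4 .$$
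By (8), $(1+\rho)^L\gtrsim1/(\varepsilon G)$ from then on. Hence $\varepsilon s^2\gtrsim G^{2/L}\varepsilon^{2/L-1}$, and (6) gives the result. □

According to part (a), a two-layer network arrives by itself at a squared scale of order $1/(1-\alpha)$, which is the order prescribed by the linear theory. Every deeper network overshoots it.

According to part (c), at any fixed time after $2\tau$, the errors of discounted TD vanish as $\alpha\uparrow1$. The estimate $\mu$ of average reward TD, which does not depend on the network, is still wrong by $\mu^*\exp(-\eta t)$. This is a comparison of mean dynamics and not of sample complexities, because the growth of $s$ calls for smaller steps.

We close by removing the requirement of linearly independent inputs. The transition at $\eta\asymp G$ persists, although the failure below it may take a second form.

**Proposition 5.** *Let Assumptions 1(a)–(c) hold, with $L\ge3$ and $\alpha=1$. There is a constant $c_6$ such that the following hold when $G\ge c_6$.*

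*(a) If $\eta\ge c_1G$, then $\|\Gamma f-J^*\|_\pi$ is bounded by a constant and tends to zero.*

*(b) If $\eta\le G/c_6$, then by time $c_6/G$ every solution has either exploded or attained $\|\Gamma f-J^*\|_\pi^2\ge G/c_6$.*

**Proof:** Assumption 1(d) was used only in (10), which was needed only in Step 5. Part (a) therefore follows from Steps 2 and 3.

For part (b), consider the initial interval on which $m\ge\mu^*/2$ and $\|h\|_\pi^2<G/c_6$. We show that its length is at most $c/G$, with $c$ independent of $c_6$ once $c_6$ is large.

By (9), if the interval lasts long enough, $\rho$ reaches $\rho_0$ within time $c/G$, and (15) holds at that time. As long as $B>c_2Gq$ thereafter, Eq. (11) gives, for large $c_6$,
$$q|\dot\theta|\ge3\big(mB-c(1+\|h\|_\pi^2)\big)\ge\tfrac{11}{4}mB .$$
In particular, $|\dot\theta|\gtrsim G$, so that $\eta U\le G^2/c_6^2\le|\dot\theta|^2/11$. By (14), $\dot B\ge\frac52B\dot q/q$. Thus $B/q^{5/2}$ is nondecreasing, the inequality $B>c_2Gq$ persists, and $\dot q\gtrsim Gq^{3/2}$. This can continue for at most a further time $c/G$.

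On the other hand, $m\ge\mu^*/2$ at least until time $c_6(\log2)/G$. For large $c_6$, the interval must therefore end either with an explosion or with $\|h\|_\pi^2\ge G/c_6$. □

## 7. Conclusion

The equivalence of discounted and average reward TD extends unconditionally to the transients of two-layer ReLU networks, and not to deeper ones. The additive constant in a differential value function is irrelevant to decisions, but it governs the scale of a network's basis functions. With three or more layers, the average reward must be learned before this feedback runs away. In the setting of Assumption 1, a relative step size $\eta$ of order $G$ is both necessary and sufficient for that.

Some questions remain open. The results of Sections 4–6 rely on reversibility through the first identity in (12), and their constants depend on the chain. For irreversible chains, we have proved explosion only on an open set of initial weights. Finally, we have not described what the sampled algorithm does once its effective step size has ceased to be small.
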